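# Stochastic Coordinate Descent Beyond the Accelerated Rate for Regularized Smooth and Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Kong, Chu and Wu gave Stochastic Coordinate Descent (SCD) algorithms for $l_1$-regularized learning with rates $O(1/t)$ for smooth losses and $O(1/\sqrt t)$ for nonsmooth losses. Acceleration later improved the first rate to $O(1/t^2)$. We show that SCD becomes faster still when the sampling probabilities follow the magnitudes of the iterate. For smooth losses in dimension $N$, we obtain an error of order $L\|\mathbf w^*\|_1^2/k^3$ after $k\le N$ passes over the coordinates, up to logarithmic factors, where $L$ is the componentwise Lipschitz constant. The method stores $O(N)$ numbers and has constant overhead per partial derivative. The corresponding rates are $1/k$ for general nonsmooth losses and $1/k^{3/2}$ for the hinge loss. For smooth and for general nonsmooth losses, we prove nearly matching lower bounds for zero-respecting coordinate methods.

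**Keywords:** Coordinate Descent Algorithms, Adaptive Sampling, $l_1$ Regularization, Smooth and Nonsmooth Losses.

## 1 Introduction

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be training examples with $\mathbf x_j\in\mathbb R^N$, $N\ge2$. Regularized learning seeks a minimizer $\mathbf w^*$, which we assume to exist, of

$$F(\mathbf w)=\lambda P(\mathbf w)+f(\mathbf w),\qquad f=\sum_{j=1}^m f_j,\qquad \lambda P(\mathbf w)=\sum_{i=1}^N\psi_i(w_i).\tag{1}$$

Here $f_j$ is the convex loss on example $j$, and each $\psi_i:\mathbb R\to\mathbb R$ is convex. The main case is $P(\mathbf w)=\|\mathbf w\|_1$. An SCD step evaluates one component $\nabla_if$ of a gradient or subgradient and solves a one-variable subproblem. We call $N$ such evaluations a *pass*. Arithmetic is exact, one-variable subproblems have unit cost, and $\tilde O$ hides powers of $\log N$.

For the $l_1$ regularizer, Tao et al. [28, Theorems 2.1 and 3.2] give the rates $O(1/t)$ and $O(1/\sqrt t)$ after $t$ steps for smooth and nonsmooth losses respectively; see also [22,26]. Both rates have since been refined. For smooth losses with componentwise constant $L$, accelerated SCD reaches accuracy $\epsilon$ in about $N\sqrt{L\|\mathbf w^*\|_2^2/\epsilon}$ steps [10,15], and fixed nonuniform sampling helps when the constants are uneven [2]. For nonsmooth losses, [8,9] sharpen the dependence on the componentwise bounds. Adaptive and greedy selection rules have also been studied [25,27], but their guarantees do not pass the exponent $2$.

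These rates do not fully use the fact that an $l_1$ regularizer keeps $\|\mathbf w^*\|_1$ small. Guzmán [12] asked whether such information permits faster convergence, and this was recently settled for full gradient methods. On the $l_1$ ball, $k$ gradients give an error of order $1/k^3$ for quadratics [23]. Up to logarithms, they give $1/k^3$ for smooth functions [16,17] and $1/k$ for Euclidean Lipschitz functions [4,18]. However, the polynomial-time methods for general functions keep a bundle of past gradients and solve auxiliary convex programs over it. The smooth bounds also involve the global Lipschitz constant, which can be as large as $NL$. Thus these results do not provide a faster coordinate method.

In this paper, we attain these exponents by SCD with linear memory. For smooth losses, put $K=L\|\mathbf w^*\|_1^2/\epsilon$ and suppose $K\ge1$. Our main algorithm needs

$$\tilde O\big(NK^{1/3}+\sqrt{NK}\big)\tag{2}$$

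partial derivatives, whereas the guarantee of accelerated SCD on the same class is $N\sqrt K$. For nonsmooth losses with $\|\nabla f\|_\infty\le M$ and $\|\nabla f\|_2\le G$, we obtain the rate $\tilde O\big(\|\mathbf w^*\|_1(G/\sqrt t+NM/t)\big)$. Both results follow from bounds in which $\|\mathbf w^*\|_2$ is replaced by a smaller norm, so dense solutions are covered as well.

Sections 2 and 3 treat smooth and nonsmooth losses. Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 SCD Algorithms for Smooth Losses

Throughout this section, $f$ is differentiable and there are constants $L_i>0$ such that

$$|\nabla_if(\mathbf w+\omega\mathbf e_i)-\nabla_if(\mathbf w)|\le L_i|\omega|\qquad\text{for all }\mathbf w,\ \omega,\ i.$$

The global Lipschitz condition of [28] implies this. Let $\Lambda=\mathrm{diag}(\sqrt{L_1},\dots,\sqrt{L_N})$.

Our auxiliary function is quadratic on small components and entropic on large ones. It is a piecewise version of the hyperbolic entropy of [11]. The function and its conjugate are

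$$h(\omega)=\begin{cases}\omega^2/2,&|\omega|\le1,\\ |\omega|\ln|\omega|+1/2,&|\omega|>1,\end{cases}\qquad h^*(\theta)=\begin{cases}\theta^2/2,&|\theta|\le1,\\ e^{|\theta|-1}-1/2,&|\theta|>1.\end{cases}$$

Thus $h''=1/r$, where $r(\omega)=\max\{1,|\omega|\}$. Put $H(\mathbf z)=\sum_ih(z_i)$ and $H^*(\boldsymbol\theta)=\sum_ih^*(\theta_i)$. For a real $b\ge1$, define $\ell_b=1+\ln b$ and the Orlicz norm

$$\|\mathbf w\|_{(b)}=\inf\{R>0:\ H(\sqrt b\,\mathbf w/R)\le b\}.$$

**Lemma 2.1.** *For $1\le p\le2$, we have $\|\mathbf w\|_{(b)}\le(\ell_b^2/b)^{1/p-1/2}\|\mathbf w\|_p$. In particular,*

$$\|\mathbf w\|_{(b)}\le\min\big\{\|\mathbf w\|_2,\ \ell_b\|\mathbf w\|_1/\sqrt b\big\}.$$

Given $R>0$, set $\rho=2R/\sqrt b$ and rescale the objective to $\tilde F(\mathbf v)=\rho^{-2}F(\rho\Lambda^{-1}\mathbf v)$. Write $\tilde f$ and $\tilde\psi_i$ for the rescaled parts. All componentwise constants of $\tilde f$ equal $1$.

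We first describe the inner method. It receives a center $\mathbf c$ and weights $r_i\ge1$. Write $\|\mathbf g\|_r^2=\sum_ir_ig_i^2$ and $\|\mathbf q\|_{1/r}^2=\sum_iq_i^2/r_i$. The method approximately minimizes

$$Q(\mathbf q)=\tilde f(\mathbf q)+\sum_i\Psi_i(q_i),\qquad \Psi_i(\omega)=\tilde\psi_i(\omega)+\frac{(\omega-c_i)^2}{2r_i}.$$

Its one-variable subproblem is

$$q_i:=\arg\min_\omega\Big\{\omega\nabla_i\tilde f(\mathbf q)+\tfrac12(\omega-q_i)^2+\Psi_i(\omega)\Big\},\tag{3}$$

which is a soft-thresholding step for the $l_1$ regularizer. To start the method and to certify its answer, we use the separable proximal gradient map

$$\mathrm{PG}(\mathbf q)=\arg\min_{\mathbf v}\Big\{\langle\nabla\tilde f(\mathbf q),\mathbf v\rangle+\tfrac N2\|\mathbf v-\mathbf q\|_2^2+\sum_i\Psi_i(v_i)\Big\}.$$

**Algorithm 1. Weighted SCD**

> Given $\mathbf c$ and $\mathbf r$, set $Z=\sum_i(1+r_i)$, $\bar r=\max_ir_i$ and $n=\lceil2Z\ln(5N\bar r)\rceil$.
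>
> **repeat**
> 1. Set $\mathbf q=\mathrm{PG}(\mathbf c)$.
> 2. Do $n$ times: draw $i$ with probability $(1+r_i)/Z$ and apply (3).
> 3. Set $\mathbf v'=\mathrm{PG}(\mathbf q)$.
> 4. For all $i$, set $g_i=\nabla_i\tilde f(\mathbf v')-\nabla_i\tilde f(\mathbf q)-N(v_i'-q_i)+(c_i-v_i')/r_i$.
>
> **until** $\langle\mathbf g,\mathbf c-\mathbf v'\rangle\ge\frac12\|\mathbf g\|_r^2$. Return $(\mathbf v',\mathbf g)$.

**Lemma 2.2.** *Every repetition in Algorithm 1 produces $\mathbf g\in\partial\tilde F(\mathbf v')$, uses at most $n+3N$ partial derivatives, and passes the stopping test with probability at least $1/2$.*

Apart from a logarithm, the cost depends only on the sum of the weights. A few components can therefore be given very long proximal steps at almost no extra cost. The outer method gives these steps to the components on which its dual averaging point $\mathbf z$ is large.

**Algorithm 2. Reweighted Smooth SCD**

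> Given $k$, $b$ and $R$, set $A=0$ and $\mathbf v=\boldsymbol\theta=\mathbf 0$.
>
> **repeat** $k$ times
> 1. Set $\mathbf z=\nabla H^*(\boldsymbol\theta)$ and $r_i=r(z_i)$.
> 2. Let $a>0$ solve $4a^2=A+a$. Set $A'=A+a$ and $\mathbf c=(A\mathbf v+a\mathbf z)/A'$.
> 3. Obtain $(\mathbf v',\mathbf g)$ from Algorithm 1.
> 4. Set $\gamma=1/\max\{1,a\|\mathbf g\|_\infty\}$.
> 5. Update $\mathbf v:=\dfrac{(1-\gamma)A\mathbf v+\gamma A'\mathbf v'}{A+\gamma a}$, then $A:=A+\gamma a$ and $\boldsymbol\theta:=\boldsymbol\theta-\gamma a\mathbf g$.
>
> Return $\mathbf w=\rho\Lambda^{-1}\mathbf v$.

**Theorem 2.1.** *Let $k\ge1$ be an integer, $1\le b\le\min\{k,N\}$ and $\|\Lambda\mathbf w^*\|_{(b)}\le R$. With probability one, the output of Algorithm 2 satisfies*

$$F(\mathbf w)-F(\mathbf w^*)\le\frac{512R^2}{k^2}.$$

*The expected numbers of partial derivatives and of other operations are $O(kN\log N)$, and $O(N)$ numbers are stored. The statement remains true if $\mathbf w^*$ is replaced by any point whose value is at most $\inf F+4R^2/k^2$.*

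**Corollary 2.1.** *Take $b=\min\{k,N\}$.*

*i) If $\|\Lambda\mathbf w^*\|_p\le\bar D$ with $1\le p\le2$, then the choice $R=(\ell_b^2/b)^{1/p-1/2}\bar D$ gives*

$$F(\mathbf w)-F(\mathbf w^*)\le\frac{512\bar D^2}{k^2}\Big(\frac{\ell_b^2}{b}\Big)^{2/p-1}.$$

*For $p=1$ and $k\le N$, the bound is $512\,\ell_k^2\bar D^2/k^3$. For $p=1$ and $K=\bar D^2/\epsilon\ge1$, accuracy $\epsilon$ has expected cost (2).*

*ii) Let $s,\kappa\ge1$. Suppose that $\mathbf w^*$ has at most $s$ nonzero components, that $\|\Lambda\mathbf w^*\|_2\le\bar D$, and that $F(\mathbf w)-F(\mathbf w^*)\ge\|\Lambda(\mathbf w-\mathbf w^*)\|_2^2/(2\kappa)$ for all $\mathbf w$. Then $j$ restarted runs give an error of at most $4^{-j}\bar D^2/\kappa$, and each run has expected cost*

$$\tilde O\Big(\min\big\{N\sqrt\kappa,\ N(s\kappa)^{1/3}+\sqrt{Ns\kappa}\big\}\Big).$$

With $p=2$, part i) recovers the accelerated bound of [10] up to a factor $\log N$ in cost. For every $p<2$ and $k\le N$, it raises the exponent from $2$ to $1+2/p$. Part ii) applies to the $l_2$ and elastic net regularizers. It improves the cost $N\sqrt\kappa$ of [15] when $s$ is much smaller than both $\sqrt\kappa$ and $N$. The gain of [2] for very uneven $L_i$ is a separate effect, which our bound does not include.

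For the $l_1$ regularizer and nonnegative losses, $\|\mathbf w^*\|_1\le F(\mathbf 0)/\lambda$ is known in advance. Alternatively, given $\epsilon$, one can try $k=1,2,4,\dots$ with $R=k\sqrt{\epsilon/512}$, abandon a run when $H^*(\boldsymbol\theta)>3b/2$, and keep the best output. By (11) below, a run with a valid $R$ is never abandoned, and the costs of the earlier runs form a geometric sum.

The gain carries over to running time. Suppose $f_j(\mathbf w)=\varphi_j(\langle\mathbf x_j,\mathbf w\rangle)$, as for the squared, logistic and $L_2$ losses. Let the data matrix $X$ have $\mathrm{nnz}$ nonzero entries, at most $m_{\max}$ per column, and no zero row or column. When the $m$ predictions are cached, a step reads one column. The proof shows that $\sum_i(r_i-1)\le3b/2$, so an outer iteration takes expected time $O((\mathrm{nnz}+b\,m_{\max})\log N)$. Choosing $b=\min\{k,\mathrm{nnz}/m_{\max}\}$ gives total time

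$$\tilde O\big(\mathrm{nnz}\cdot K^{1/3}+\sqrt{\mathrm{nnz}\cdot m_{\max}K}\big)$$

in place of $\mathrm{nnz}\cdot\sqrt K$.

Several ingredients are borrowed. The outer loop is an accelerated proximal scheme [19] coupled with a mirror step [1], and such schemes have been wrapped around coordinate methods before [14,24]. Step 5 is the momentum damping of [6]. Entropic local norms are used for sampling in [7], and large and small components are separated in [18,23]. The new point is that the proximal weights and the sampling probabilities are both tied to $1/h''(z_i)$. One potential then bounds the error, the sampling cost and the number of damped iterations. The exponent $3$ for full gradients is due to [16,17,23]. One could try to run those methods on a Moreau envelope evaluated by SCD, but their stored gradients and auxiliary problems would remain.

## 3 SCD Algorithms for Nonsmooth Losses

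Now $f$ is only convex. As in [28], a query returns one component of a subgradient $\nabla f(\mathbf w)$, and the subgradient does not depend on which component is requested.

**Assumption 3.1.** *For all $\mathbf w$, $\|\nabla f(\mathbf w)\|_\infty\le M$ and $\|\nabla f(\mathbf w)\|_2\le G$, where $0<M\le G$. Moreover, $\psi_i\ge\psi_i(0)=0$ for all $i$.*

The setting of [28] satisfies this with $G=\sqrt NM$, but $G$ is often much smaller. Set $\rho=2R/\sqrt b$ and $\eta=\sqrt{b/k}/G$. In this section the rescaled objective is $\tilde F(\mathbf z)=(\eta/\rho)F(\rho\mathbf z)$. Let $B(\omega,z)=h(\omega)-h(z)-h'(z)(\omega-z)$. The one-variable subproblem becomes

$$z_i^{t+1}=\arg\min_\omega\Big\{\omega\nabla_i\tilde f(\mathbf z^t)+\tilde\psi_i(\omega)+r(z_i^t)B(\omega,z_i^t)\Big\}.\tag{4}$$

For the $l_1$ regularizer, $h'(z_i^{t+1})$ is obtained by soft-thresholding $h'(z_i^t)-\nabla_i\tilde f(\mathbf z^t)/r(z_i^t)$ at level $\eta\lambda/r(z_i^t)$.

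**Algorithm 3. Reweighted Nonsmooth SCD**

> Given $k$, $b$ and $R$, set $\mathbf z^0=\mathbf 0$, $\tau_0=0$ and $t=0$.
>
> **repeat**
> 1. With $Z_t=\sum_ir(z_i^t)$, draw $i$ with probability $r(z_i^t)/Z_t$.
> 2. Update component $i$ by (4) and keep the others.
> 3. Set $\tau_{t+1}=\tau_t+1/Z_t$ and $t:=t+1$.
>
> **until** $\tau_t\ge k$. With $T=t$, return $\bar{\mathbf w}=(\rho/\tau_T)\sum_{t<T}\mathbf z^t/Z_t$.

A binary tree of weights supports the sampling in $O(\log N)$ operations per step. A component of the average need only be updated when that component changes. The memory is again $O(N)$.

Because the probabilities change, the regularizer no longer telescopes in the usual way. We compensate with the functions $\chi_i(\omega)=\int_0^\omega\tilde\psi_i'(x)/r(x)\,dx\ge0$.

**Lemma 3.1.** *Let $b\le kG^2/M^2$, $\mathbf u=\mathbf w^*/\rho$ and $\Phi_t=\sum_i[B(u_i,z_i^t)+\chi_i(z_i^t)]$. Conditionally on the first $t$ steps,*

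$$\mathbf E_t\Phi_{t+1}\le\Phi_t+\frac1{Z_t}\Big[\frac bk-\big(\tilde F(\mathbf z^t)-\tilde F(\mathbf u)\big)\Big].$$

**Theorem 3.1.** *Let $k\ge1$, $b=\min\{N,kG^2/M^2\}$ and $\|\mathbf w^*\|_{(b)}\le R$. Under Assumption 3.1, Algorithm 3 satisfies $\mathbf ET\le14kN$ and*

$$\mathbf EF(\bar{\mathbf w})-F(\mathbf w^*)\le\frac{5GR}{\sqrt k}.$$

*In particular, with $t=kN$ and $R$ chosen by Lemma 2.1:*

*i) If $\|\mathbf w^*\|_1\le D$, the expected error is at most $5\ell_ND\max\{G/\sqrt t,\ NM/t\}$.*

*ii) If $\|\mathbf w^*\|_p\le D$, $1\le p\le2$ and $k\le N$, it is at most $5\ell_N^{2/p-1}GD/k^{1/p}$.*

If $|\nabla_if|\le M_i$, the rate of [8] is $\|\mathbf w^*\|_2\sqrt{N\sum_iM_i^2/t}$. Since one may take $G^2=\sum_iM_i^2$, Theorem 3.1 recovers this rate up to a constant. In part i), the $1/\sqrt t$ term depends on $N$ only through a logarithm. The nonuniform sampling of [9] is tuned with a separate prior bound on each $|w_i^*|$, whereas Algorithm 3 needs a single norm bound.

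The closest result comes from bandit learning. On the simplex and without a regularizer, the regret bound of [3, Theorem 1] yields the two terms of part i). Theorem 3.1 adds the unbounded domain, the regularizer and the norm $\|\cdot\|_{(b)}$.

For the hinge loss, we can also combine Theorem 2.1 with smoothing [21].

**Theorem 3.2.** *Let $f_j(\mathbf w)=\varphi_j(\langle\mathbf x_j,\mathbf w\rangle)$ with each $\varphi_j$ convex and $1$-Lipschitz, and let every column of $X$ have Euclidean norm at most $\bar M/\sqrt m$. Let $k\ge1$ be an integer, $b=\min\{k,N\}$ and $\|\mathbf w^*\|_{(b)}\le R$. Applied to suitable Moreau envelopes of the $\varphi_j$, Algorithm 2 reads $O(kN\log N)$ columns in expectation and, with probability one, returns $\mathbf w$ with*

$$F(\mathbf w)-F(\mathbf w^*)\le257\bar MR/k.$$

*If $\|\mathbf w^*\|_1\le D$ and $k\le N$, this gives the bound $257\,\ell_k\bar MD/k^{3/2}$.*

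For features in $[-1,1]$, one may take $M=\bar M=m$. Smoothing followed by accelerated SCD gives the rate $1/k$ [10]. The exponent $3/2$ also occurs in the matrix-vector complexity of matrix games [13]. Methods that sample rows or single entries of $X$, such as [7], have bounds that are not comparable with ours in general.

## 4 Lower Bounds

Following [5], we call an algorithm *zero-respecting* if its query points and its output are supported on the components for which it has already received a nonzero answer $\nabla_if$. Its randomization, memory and computation are unrestricted. For the $l_1$ regularizer and the starting point $\mathbf 0$, this class contains Algorithms 2 and 3, as well as the usual cyclic, greedy and accelerated coordinate methods. Our hard instances are the classical chains of [20], placed on randomly chosen components.

**Theorem 4.1.** *Let $P(\mathbf w)=\|\mathbf w\|_1$, $1\le p\le2$ and $D>0$. Let $k\ge1$ be an integer with $64k\le N$, and put $n=32k$. Consider a zero-respecting algorithm that makes at most $kN$ queries in expectation on every instance.*

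*i) If $0\le\lambda\le G/(2n)$, there is a convex $f$ with $\|\nabla f\|_2\le G$ and $\|\mathbf w^*\|_p\le D$ on which the expected error is at least $GD/(8n^{1/p})$.*

*ii) If $0\le\lambda\le LD/(8n^{2+1/p})$, there is a convex quadratic $f$ with all $L_i\le L$ and $\|\mathbf w^*\|_p\le D$ on which the expected error is at least $LD^2/(32n^{1+2/p})$.*

Hence, for $k\le N/64$, Corollary 2.1 i) and Theorem 3.1 ii) are optimal in this class up to logarithmic factors, for every $p\in[1,2]$. We make no such claim for unrestricted algorithms, for large $\lambda$, or for Theorem 3.2.

## 5 Conclusion

Sampling components according to the size of the iterate replaces the Euclidean norm in the classical SCD bounds by the smaller norm $\|\cdot\|_{(b)}$. For $l_1$-regularized problems, this improves the exponent of convergence over the first $N$ passes while keeping linear memory and cheap steps. We have not improved the worst-case rates for strongly convex problems with dense solutions, and the algorithms have not been tested numerically. Removing the logarithmic factors and finding a single-loop form of Algorithm 2 remain open.

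## Appendix

We first collect the properties of $h$ used in both sections.

**Key Lemma.** *Let $z=(h^*)'(\theta)$. Then*

$$h^*(\theta-\xi)\le h^*(\theta)-\xi z+r(z)\xi^2\quad\text{for }|\xi|\le1,\tag{5}$$

$$r(z)\le1+h^*(\theta).\tag{6}$$

*If $H(2\mathbf u)\le b$, then $H(\mathbf u)\le b/2$ and, for all $\boldsymbol\theta$,*

$$\langle\boldsymbol\theta,\mathbf u\rangle\le\tfrac12H^*(\boldsymbol\theta)+\tfrac b2.\tag{7}$$

*Proof.* We have $(h^*)''(\theta)=\exp(\max\{0,|\theta|-1\})=r(z)$. Hence $(h^*)''(\theta-x\xi)\le e^xr(z)$ for $0\le x\le1$. Taylor's formula and $\int_0^1(1-x)e^xdx=e-2<1$ give (5). For (6), note that $r(z)=1$ if $|\theta|\le1$, and $r(z)=h^*(\theta)+1/2$ otherwise. Convexity and $H(\mathbf 0)=0$ give $H(\mathbf u)\le b/2$. Finally, (7) follows from Fenchel's inequality for $\boldsymbol\theta$ and $2\mathbf u$. ∎

**Proof of Lemma 2.1**

For $|\omega|\le b$, we have $h(\omega)\le\omega^2$ because $h''\le1$, and $h(\omega)\le\ell_b|\omega|$ because $|h'|\le\ell_b$ there. Taking a weighted geometric mean gives $h(\omega)\le\ell_b^{2-p}|\omega|^p$.

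Let $\mathbf w\ne\mathbf 0$, $R=(\ell_b^2/b)^{1/p-1/2}\|\mathbf w\|_p$ and $\mathbf z=\sqrt b\,\mathbf w/R$. Then $\|\mathbf z\|_p^p=b\,\ell_b^{p-2}\le b$, so every $|z_i|\le b$. Therefore $H(\mathbf z)\le\ell_b^{2-p}\|\mathbf z\|_p^p=b$. ∎

**Proof of Lemma 2.2**

The count of partial derivatives is immediate. The optimality condition for $\mathbf v'=\mathrm{PG}(\mathbf q)$ reads $g_i-\nabla_i\tilde f(\mathbf v')\in\partial\tilde\psi_i(v_i')$, so $\mathbf g\in\partial\tilde F(\mathbf v')$.

By convexity and componentwise smoothness, for all $\mathbf q$ and $\mathbf d$,

$$\tilde f(\mathbf q+\mathbf d)\le\frac1N\sum_i\tilde f(\mathbf q+Nd_i\mathbf e_i)\le\tilde f(\mathbf q)+\langle\nabla\tilde f(\mathbf q),\mathbf d\rangle+\frac N2\|\mathbf d\|_2^2.$$

A convex function with this upper bound has an $N$-Lipschitz gradient [20, Theorem 2.1.5]. The objective defining PG is $N$-strongly convex. Together with the upper bound and the convexity of $\tilde f$, this gives the usual 3-point inequality [29]:

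$$Q(\mathrm{PG}(\mathbf q))\le Q(\mathbf u)+\tfrac N2\|\mathbf u-\mathbf q\|_2^2-\tfrac N2\|\mathbf u-\mathrm{PG}(\mathbf q)\|_2^2\quad\text{for all }\mathbf u,\mathbf q.\tag{8}$$

Let $\mathbf q^*$ minimize $Q$, and put $\beta=\|\mathbf c-\mathbf q^*\|_{1/r}$. By (8), the gap $Q(\mathbf q)-Q(\mathbf q^*)$ after Step 1 is at most $N\bar r\beta^2/2$.

Consider an update of component $i$ from $\mathbf q$ to $\mathbf q^+$. Compare the minimizer in (3) with $\omega=q_i+\alpha(q_i^*-q_i)$, where $\alpha=1/(1+r_i)$. The function $\Psi_i$ is $1/r_i$-strongly convex and $\alpha(1-\alpha)/r_i=\alpha^2$. The quadratic terms therefore cancel, leaving

$$Q(\mathbf q^+)-Q(\mathbf q)\le\alpha\big[\nabla_i\tilde f(\mathbf q)(q_i^*-q_i)+\Psi_i(q_i^*)-\Psi_i(q_i)\big].$$

Multiply by the probability $1/(\alpha Z)$, sum over $i$, and use the convexity of $\tilde f$. This shows that each step multiplies the expected gap by at most $1-1/Z$. The gap $\delta$ after Step 2 thus satisfies

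$$\mathbf E\delta\le e^{-n/Z}N\bar r\beta^2/2\le\beta^2/(50N\bar r).$$

By Markov's inequality, $18N\bar r\delta\le\beta^2$ with probability at least $1/2$. (If $\beta=0$, then $\delta=0$ almost surely.) Assume that this event occurs.

Inequality (8) with $\mathbf u=\mathbf q$ gives $\|\mathbf v'-\mathbf q\|_2^2\le2\delta/N$ and $Q(\mathbf v')-Q(\mathbf q^*)\le\delta$. Put $\mathbf d=\nabla\tilde f(\mathbf v')-\nabla\tilde f(\mathbf q)-N(\mathbf v'-\mathbf q)$. Then

$$\|\mathbf d\|_r^2\le4N^2\bar r\|\mathbf v'-\mathbf q\|_2^2\le8N\bar r\delta\le(2\beta/3)^2.$$

Strong convexity of $Q$ gives $\|\mathbf v'-\mathbf q^*\|_{1/r}\le\sqrt{2\delta}\le\beta/3$. Hence $\|\mathbf v'-\mathbf c\|_{1/r}\ge2\beta/3\ge\|\mathbf d\|_r$. Since $d_i=g_i+(v_i'-c_i)/r_i$,

$$0\ge\|\mathbf d\|_r^2-\|\mathbf v'-\mathbf c\|_{1/r}^2=\|\mathbf g\|_r^2-2\langle\mathbf g,\mathbf c-\mathbf v'\rangle,$$

which is the stopping test. ∎

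**Proof of Theorem 2.1**

We prove the general statement, assuming only that $F(\mathbf w^*)\le\inf F+4R^2/k^2$. Put $\mathbf u=\Lambda\mathbf w^*/\rho$ and $\Delta(\mathbf v)=\tilde F(\mathbf v)-\tilde F(\mathbf u)$. Then $H(2\mathbf u)\le b$, and $\Delta\ge-b/k^2$ everywhere. By Lemma 2.2, all calls to Algorithm 1 terminate almost surely. Define

$$\mathcal E=A\Delta(\mathbf v)+H^*(\boldsymbol\theta)-\langle\boldsymbol\theta,\mathbf u\rangle,$$

which is initially $0$. A superscript $+$ denotes a value after one iteration.

Apply the subgradient inequality at $\mathbf v'$ to the points $\mathbf v$ and $\mathbf u$, with weights $A$ and $a$. Using the definition of $\mathbf c$, the stopping test and $A'=4a^2$, we obtain

$$\begin{aligned}A'\Delta(\mathbf v')-A\Delta(\mathbf v)&\le\langle\mathbf g,A'\mathbf v'-A\mathbf v-a\mathbf u\rangle\\&=A'\langle\mathbf g,\mathbf v'-\mathbf c\rangle+a\langle\mathbf g,\mathbf z-\mathbf u\rangle\\&\le-2a^2\|\mathbf g\|_r^2+a\langle\mathbf g,\mathbf z-\mathbf u\rangle.\end{aligned}$$

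Since $A^+=(1-\gamma)A+\gamma A'$, convexity gives

$$A^+\Delta(\mathbf v^+)\le A\Delta(\mathbf v)-2\gamma a^2\|\mathbf g\|_r^2+\gamma a\langle\mathbf g,\mathbf z-\mathbf u\rangle.$$

As $\|\gamma a\mathbf g\|_\infty\le1$, inequality (5) gives

$$H^*(\boldsymbol\theta^+)-\langle\boldsymbol\theta^+,\mathbf u\rangle\le H^*(\boldsymbol\theta)-\langle\boldsymbol\theta,\mathbf u\rangle-\gamma a\langle\mathbf g,\mathbf z-\mathbf u\rangle+\gamma^2a^2\|\mathbf g\|_r^2.$$

Adding the last two inequalities and using $\gamma\le1$,

$$\mathcal E^+\le\mathcal E-\gamma a^2\|\mathbf g\|_r^2.\tag{9}$$

Call an iteration *damped* if $\gamma<1$. In a damped iteration, $\gamma a^2\|\mathbf g\|_r^2\ge\gamma a^2\|\mathbf g\|_\infty^2=1/\gamma>1$. If $J$ is the number of damped iterations so far, (9) therefore yields $\mathcal E\le-J$. By (7), at all times

$$A\Delta(\mathbf v)+\tfrac12H^*(\boldsymbol\theta)+J\le b/2.\tag{10}$$

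Because $\sqrt{A'}=2a$, the difference $\sqrt{A'}-\sqrt A=a/(\sqrt{A'}+\sqrt A)$ lies in $[1/4,1/2]$. Also $A\le A^+\le A'$. Thus $A\le k^2/4$ throughout, and so $A\Delta(\mathbf v)\ge-b/4$. Now (10) gives

$$H^*(\boldsymbol\theta)\le3b/2,\qquad J\le3b/4\le3k/4.\tag{11}$$

At least $k/4$ iterations are undamped, and each of them raises $\sqrt A$ by at least $1/4$. At the end, $A\ge k^2/256$, and (10) gives $\Delta(\mathbf v)\le128b/k^2$. Multiplying by $\rho^2=4R^2/b$ proves the error bound.

By (6) and (11), $\sum_i(r_i-1)\le3b/2$ in every call to Algorithm 1. Hence $Z\le7N/2$, $\bar r\le2N$ and $n=O(N\log N)$. Each call makes at most two repetitions in expectation. Its sampling distribution is fixed, so an alias table built in $O(N)$ time gives each sample in constant time. Only a constant number of vectors is stored. ∎

**Proof of Corollary 2.1**

i) Combine Theorem 2.1 with Lemma 2.1. For $p=1$, the error is at most $\epsilon$ once $k\ge\max\{(512\ell_N^2K)^{1/3},(512\ell_N^2K/N)^{1/2}\}$. This gives (2).

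ii) Put $\sigma^2=\min\{1,2s\ell_b^2/b\}$, and let $k$ be the least positive integer with $k^2\ge2^{14}\kappa\sigma^2$. Then $k=\tilde O(\min\{\sqrt\kappa,(s\kappa)^{1/3}+\sqrt{s\kappa/N}\})$, which gives the cost of a run.

Suppose that $\mathbf w^0$ has at most $s$ nonzero components and $\|\Lambda(\mathbf w^0-\mathbf w^*)\|_2\le D'$. Initially $\mathbf w^0=\mathbf 0$ and $D'=\bar D$. The difference has at most $2s$ nonzero components, so Lemma 2.1 gives $\|\Lambda(\mathbf w^0-\mathbf w^*)\|_{(b)}\le\sigma D'$. Run Algorithm 2 on $F(\mathbf w^0+\cdot)$ with $R=\sigma D'$, and add $\mathbf w^0$ to the output. The resulting $\mathbf w$ has error at most $D'^2/(32\kappa)$, and hence $\|\Lambda(\mathbf w-\mathbf w^*)\|_2\le D'/4$.

Form the next center by keeping the $s$ components of $\mathbf w$ with the largest $\sqrt{L_i}|w_i|$. In the norm $\|\Lambda\cdot\|_2$, this center is at least as close to $\mathbf w$ as $\mathbf w^*$ is, so it lies within $D'/2$ of $\mathbf w^*$. The claim follows by induction. ∎

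**Proof of Lemma 3.1**

Let $\mathbf g=\nabla\tilde f(\mathbf z^t)=\eta\nabla f(\rho\mathbf z^t)$. Then $\|\mathbf g\|_\infty\le1$ and $\|\mathbf g\|_2^2\le b/k$. Suppose that component $i$ is drawn, and drop its index. Write $z,z^+$ for its old and new values, $\psi=\tilde\psi_i$, $\theta=h'(z)$ and $\xi=g/r(z)$. The optimality condition of (4) is

$$h'(z^+)=\theta-(g+\zeta)/r(z)\quad\text{for some }\zeta\in\partial\psi(z^+).\tag{12}$$

Expanding the definition of $B$ and using (12),

$$\begin{aligned}r(z)[B(u,z^+)-B(u,z)]&=(g+\zeta)(u-z^+)-r(z)B(z^+,z)\\&\le g(u-z)+\psi(u)-\psi(z^+)+r(z)\big[\xi(z-z^+)-B(z^+,z)\big].\end{aligned}$$

The supremum of the last bracket over $z^+$ is $h^*(\theta-\xi)-h^*(\theta)+\xi z$. By (5), the last term is therefore at most $r(z)^2\xi^2=g^2$.

We next claim that

$$\psi(z^+)-\psi(z)-r(z)[\chi(z^+)-\chi(z)]=\int_z^{z^+}\psi'(x)\Big(1-\frac{r(z)}{r(x)}\Big)dx\ge0.\tag{13}$$

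By reflection, we may assume $z\ge0$. Recall that $\psi'\ge0$ on the positive axis and $\psi'\le0$ on the negative axis. There are three cases.

- If $z^+\ge z$, the integrand is nonnegative.
- If $0\le z^+<z$, the integrand is nonpositive and the limits are reversed.
- If $z^+<0$, then $\zeta\le0$, and (12) gives $0>h'(z^+)\ge\theta-1$. Thus $z<1$ and $r(z)=1$. The integrand vanishes on $[0,z]$ and is nonpositive on $[z^+,0]$, and the limits are again reversed.

This proves (13). Combining it with the preceding estimate, when $i$ is drawn we have

$$r(z_i^t)(\Phi_{t+1}-\Phi_t)\le g_i(u_i-z_i^t)+\tilde\psi_i(u_i)-\tilde\psi_i(z_i^t)+g_i^2.$$

Divide by $Z_t$, sum over $i$, and use $\langle\mathbf g,\mathbf u-\mathbf z^t\rangle\le\tilde f(\mathbf u)-\tilde f(\mathbf z^t)$. ∎

**Proof of Theorem 3.1**

We have $H(2\mathbf u)\le b$, $\Phi_t\ge0$ and $\Phi_0=H(\mathbf u)\le b/2$. Moreover, $\tau_t\le k+1\le2k$ for $t\le T$. Both $\tau_{t+1}$ and the event $\{t<T\}$ are determined by the first $t$ steps. Let $T_n=\min\{T,n\}$.

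We first bound the number of steps. For $t<T$, Lemma 3.1 and $\tilde F(\mathbf z^t)\ge\tilde F(\mathbf u)$ give

$$\mathbf E_t[(2k-\tau_{t+1})\Phi_{t+1}]\le(2k-\tau_t)\Phi_t-\Phi_t/Z_t+2b/Z_t.$$

Summing over $t<T_n$ yields $\mathbf E\sum_{t<T_n}\Phi_t/Z_t\le kb+4kb=5kb$. With $\boldsymbol\theta=\nabla H(\mathbf z^t)$, inequality (7) shows that

$$\Phi_t\ge H(\mathbf u)+H^*(\boldsymbol\theta)-\langle\boldsymbol\theta,\mathbf u\rangle\ge\tfrac12H^*(\boldsymbol\theta)-\tfrac b2.$$

By (6), $Z_t\le N+b+2\Phi_t$. Therefore

$$\mathbf ET_n\le\mathbf E\sum_{t<T_n}\frac{N+b+2\Phi_t}{Z_t}\le2k(N+b)+10kb\le14kN.$$

Monotone convergence gives $\mathbf ET\le14kN$.

For the error, sum Lemma 3.1 over $t<T_n$ and let $n\to\infty$. This gives

$$\mathbf E\sum_{t<T}\frac{\tilde F(\mathbf z^t)-\tilde F(\mathbf u)}{Z_t}\le\frac b2+2b.$$

The summands are nonnegative and $\tau_T\ge k$. By Jensen's inequality,

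$$\mathbf EF(\bar{\mathbf w})-F(\mathbf w^*)\le\frac\rho\eta\cdot\frac{5b}{2k}=\frac{5GR}{\sqrt k}.$$

Part i) follows from Lemma 2.1 and $G/\sqrt{bk}=\max\{G/\sqrt{kN},M/k\}$. Part ii) follows from Lemma 2.1 and $k\le b\le N$. ∎

**Proof of Theorem 3.2**

Put $\nu=2\bar MR/(mk)$. Let $F_\nu$ be obtained from $F$ by replacing each $\varphi_j$ with $\varphi_j^\nu(x)=\min_\omega\{\varphi_j(\omega)+(\omega-x)^2/(2\nu)\}$. This envelope is convex, has a $1/\nu$-Lipschitz derivative, and satisfies $\varphi_j-\nu/2\le\varphi_j^\nu\le\varphi_j$. Thus

$$F_\nu\le F\le F_\nu+\bar MR/k,$$

and $L=\bar M^2/(m\nu)$ is a valid componentwise constant for the smoothed loss.

Put $R'=\sqrt LR$, so that $R'^2/k^2=\bar MR/(2k)$. Then $F_\nu(\mathbf w^*)\le\inf F_\nu+\bar MR/k\le\inf F_\nu+4R'^2/k^2$. The last assertion of Theorem 2.1 therefore applies to $F_\nu$ with radius $R'$, and

$$F(\mathbf w)\le F_\nu(\mathbf w^*)+256\bar MR/k+\bar MR/k\le F(\mathbf w^*)+257\bar MR/k.$$

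The final claim follows from Lemma 2.1. ∎

**Proof of Theorem 4.1**

Let $c_0=Dn^{-1/p}$, and let $\pi_1,\dots,\pi_n$ be distinct indices chosen uniformly at random. For the two parts we use, respectively,

$$f(\mathbf w)=G\max\{0,\,c_0-w_{\pi_1},\dots,c_0-w_{\pi_n}\},$$

$$f(\mathbf w)=\frac L4\Big[(c_0-w_{\pi_1})^2+\sum_{j=1}^{n-1}(w_{\pi_j}-w_{\pi_{j+1}})^2\Big].$$

In the first case, the subgradient is $\mathbf 0$ if $f(\mathbf w)=0$. Otherwise it is $-G\mathbf e_{\pi_j}$ for the least maximizing $j$. The required bounds on $\nabla f$ and $L_i$ are immediate.

Clipping each $w_{\pi_j}$ to $[0,c_0]$ and setting the other components to zero increases neither $f$ nor $P$. Hence there is a minimizer with $\|\mathbf w^*\|_p\le c_0n^{1/p}=D$. Evaluating $F$ at $c_0\sum_j\mathbf e_{\pi_j}$ gives $F(\mathbf w^*)\le\lambda nc_0$. If $w_{\pi_n}=0$, then $f(\mathbf w)\ge Gc_0$ in the first case, and $f(\mathbf w)\ge Lc_0^2/(4n)$ in the second by the Cauchy–Schwarz inequality. The error of such a point is therefore at least $Gc_0/2$ or $Lc_0^2/(8n)$. It remains to show that the output has $w_{\pi_n}=0$ with probability at least $1/4$.

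Call a component *active* once it has received a nonzero answer. Stage $j$ consists of the queries made while the active set is $\{\pi_1,\dots,\pi_{j-1}\}$. During this stage, the only inactive component that can receive a nonzero answer is $\pi_j$. The answers for active components are determined by the query and $\pi_1,\dots,\pi_{j-1}$. So components become active in order. For a fixed random seed, the history before stage $j$ depends only on $\pi_1,\dots,\pi_{j-1}$.

Let $S_j$ be the set of indices in the first $\lfloor N/4\rfloor$ queries that the algorithm would make in stage $j$ if all inactive components received the answer zero. If the stage is not reached, let $S_j$ be empty. Call stage $j$ *slow* if $\pi_j\notin S_j$. Completing a slow stage takes more than $N/4$ queries.

Given the seed and $\pi_1,\dots,\pi_{j-1}$, the set $S_j$ is fixed and $\pi_j$ is uniform on at least $N/2$ indices. Each stage is thus slow with conditional probability at least $1/2$. The number of slow stages dominates a binomial variable with parameters $n$ and $1/2$, so it is at least $n/2$ with probability at least $1/2$.

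On that event, activating $\pi_n$ takes more than $nN/8=4kN$ queries. By Markov's inequality, the algorithm makes that many queries with probability at most $1/4$. Hence $\pi_n$ stays inactive with probability at least $1/4$. The stated bounds hold on average over $\pi$, and therefore for some fixed $\pi$. ∎
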